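\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\sP}{\mathsf P}
\newcommand{\sm}{\mathsf m}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Rp}{R_{\rm par}}
\newcommand{\Rn}{R_{\rm np}}
\newcommand{\Rl}{R_{\rm loc}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}

\title{\bf Differentially Private Dimension Reduction without the Linearity Condition: Minimax Rates and Algorithms}
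\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sliced inverse regression can be made differentially private at a parametric cost, but its guarantees rest on the linearity condition for the covariates. We determine the cost of privacy when that condition is dropped. The regression function has $k$ indices and a $\beta$-H\"older link with $\beta>1$, and the design density is unknown and need not be smooth. With a trusted curator and $\beta\ge k/2$, the minimax squared error under pure privacy is of exact order $d/n+d^2/(n\eps)^2$, where $d=s\log(ep/s)$ and $s$ of the $p$ covariates are active. For $\beta<k/2$ and fixed $p$, a new privacy term $(n^{\beta+1}\eps)^{-2/(k+1)}$ appears, and we identify the minimax exponent for every $\eps\in[1/n,1]$. Local privacy doubles the smoothness needed for a parametric rate. For $k/2\le\beta<k$, where a curator can attain the parametric rate, the locally private minimax squared error is $(n\eps^2)^{-(\beta+1)/(k+1)+o(1)}$. The nonparametric privacy terms in both models come from one lower bound argument, based on the derivatives of a private test with respect to the data distribution.
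\end{abstract}

\noindent{\it Keywords:} sufficient dimension reduction, differential privacy, multi-index model, minimax rate.

\section{Introduction}

\subsection{Sufficient Dimension Reduction}

Let $Y$ be a response and $x\in\R^p$ a vector of covariates. Sufficient dimension reduction looks for a $p\times k$ matrix $B$ such that $Y$ depends on $x$ only through $B^\top x$. The smallest such column space is the \emph{central subspace}. When only $\E(Y\mid x)$ is concerned, it is the \emph{central mean subspace} \citep{cook}.

The available estimators fall into two families. Inverse methods, beginning with sliced inverse regression (SIR; \citealp{li}), use a few moments of $x$ given $Y$ and never estimate the link function. They need the \emph{linearity condition}, which says that $\E(x\mid B^\top x)$ is linear. Imposed for every $B$, this condition amounts to elliptical symmetry. Forward methods, such as minimum average variance estimation \citep{mave} and structural adaptation \citep{hjps,djs}, smooth $Y$ along candidate indices. They apply to general designs, at the price of a $k$-dimensional nonparametric nuisance.

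\subsection{Differential Privacy}

Differential privacy (DP; \citealp{dwork}) limits the influence of any one record on a released result. In the central model a trusted curator holds the data. In the local model each individual randomizes their own record.

\citet{xzc} developed centrally private SIR. For a fixed eigen-gap, their estimators have squared error $d/n+d^2/(n\eps)^2$ up to logarithmic factors, with $d=p$ in low dimensions and $d=s\log p$ under sparsity. They end by asking about the privacy cost of other dimension reduction tools, and point out that forward methods are closer to nonparametric regression. Behind this lies a question about the estimation problem itself. Is the parametric cost of privacy a property of the subspace, or is it a consequence of the linearity condition?

\subsection{Related Work and Our Contributions}

The answer depends on the smoothness $\beta$ of the link and on whether a curator is available. For fixed $p$, we obtain the following minimax root-mean-square errors, where $\nu=\eps\sqrt n$.
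\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
\hline
 & Central privacy & Local privacy\\ \hline
$\beta\ge k$ & $n^{-1/2}+(n\eps)^{-1}$ & $\nu^{-1}$\\
$k/2\le\beta<k$ & $n^{-1/2}+(n\eps)^{-1}$ & $\nu^{-\frac{\beta+1}{k+1}}$\\
$\beta<k/2$ & $n^{-\frac{\beta+1}{k+2}}+(n^{\beta+1}\eps)^{-\frac1{k+1}}+(n\eps)^{-1}$ & at least $\nu^{-\frac{\beta+1}{k+1}}$\\ \hline
\end{tabular}
\end{center}
The first two central entries are exact up to constants. The others hold up to subpolynomial factors. Our contributions are threefold.

First, for $\beta\ge k/2$ a curator does not need the linearity condition. We prove the exact rate $\sqrt{d/n}+d/(n\eps)$ with $d=s\log(ep/s)$, for all $n$, $p$, $s$ and $\eps\le1$. This is the rate of \citet{xzc} without logarithmic factors, under pure DP, and with only fourth moments of the covariates. In exchange we assume a smooth link, and our algorithm takes time exponential in $d$.

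Second, for $\beta<k/2$ the nuisance changes the cost of privacy. The minimax exponent has three phases as a function of $\eps$, and privacy starts to cost accuracy well before $\eps$ falls to $n^{-1/2}$.

Third, under local privacy the threshold moves from $k/2$ to $k$. Take a twice differentiable link and three indices. A curator attains the parametric rate, while the optimal locally private error is $(n\eps^2)^{-3/8+o(1)}$. The lower bound covers all sequentially interactive protocols.

To our knowledge, there was no earlier minimax theory for private dimension reduction without the linearity condition. \citet{xzc} and \citet{he} study private SIR. \citet{kormos} give sufficient conditions, in terms of a product of nuisance errors, for efficient semiparametric inference from privatized data. Without privacy, \citet{djs} obtain the rate $n^{-2/\max(4,k)}$ for $\beta=2$, up to logarithms.

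The closest work in technique concerns non-private variance estimation under a rough design. \citet{al} and \citet{dmrw} introduced differences over close pairs, corrected by polynomial interpolation at a coarser scale. Our central algorithm uses a contrast of this kind, and our non-private exponent is the analogue of theirs. Our priors follow the scheme of \citet{al}: match density-weighted moments through truncated cardinal polynomials, bound a representation cost, and absorb the signed corrections into a prior on the design density. Randomizing the design in semiparametric lower bounds goes back at least to \citet{robins}. Our local protocol borrows from \citet{brs} the device of passing a noisy histogram to later users, and its sweep over scales is modelled on multigrid methods \citep{hack}. Iterative refinement of the index is the principle of structural adaptation. The main new ingredients are the treatment of both privacy models through Lemma \ref{lem:deriv}, the analysis that is uniform in $p$, and the local protocol.

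\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{L^j}=(\E\|X\|^j)^{1/j}$. The truncation of $a\in\R$ to $[-\Lambda,\Lambda]$ is $[a]_\Lambda$. The letters $c,C$ denote positive constants that may change between occurrences. They depend on the model constants $k,\beta,L,\lambda$, on tuning constants once these are fixed, and, in the local model only, on $p$.

\section{Preliminaries}

\subsection{The Multi-Index Model}

Fix $k\ge1$, $\beta>1$ and $L,\lambda>0$, and put $\ell=\lceil\beta\rceil-1$. Let $\mathcal H$ be the set of $f:\R^k\to\R$ whose partial derivatives of orders $0,\dots,\ell$ are bounded by $L$, and whose derivatives of order $\ell$ are $(\beta-\ell)$-H\"older with constant $L$. Let $k<s\le p$ and
\[
d=s\log(ep/s).
\]
The low-dimensional problem is the case $s=p$, where $d=p$. We observe $n$ independent copies of $(x,Y)\in\R^p\times[-1,1]$.

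\begin{assumption}\label{as:A}
$\E(Y\mid x)=F(x):=f(B^\top x)$, where $f\in\mathcal H$, $B^\top B=I_k$, and $B$ has at most $s$ nonzero rows. The coverage condition $\E\{\nabla f(B^\top x)\nabla f(B^\top x)^\top\}\succeq\lambda I_k$ holds.
\end{assumption}

\begin{assumption}\label{as:B}
$\E(u^\top x)^4\le L$ for every unit vector $u$. For every matrix $U$ with at most $2k$ orthonormal columns, $U^\top x$ has a Lebesgue density bounded by $L$.
\end{assumption}

Let $\mathcal P$ be the class of laws satisfying both assumptions. The target is $P_\star=BB^\top$. It belongs to the set $\mathcal G$ of rank-$k$ orthogonal projections with at most $s$ nonzero rows.

An unbounded response that depends on $x$ only through $B^\top x$ may be replaced by any bounded transformation satisfying Assumption \ref{as:A}. Assumption \ref{as:B} asks for no symmetry and no smoothness. For a suitable $L$, it holds for independent centered coordinates with bounded densities and fourth moments \citep{rv}, and for any density bounded by a constant multiple of such a product. In all lower bounds, $L$ is a sufficiently large constant and $\lambda$ a sufficiently small one. The hard instances have binary responses, so these bounds also apply to the central subspace.

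\subsection{Differential Privacy}

Throughout, $0<\eps\le1$.

\begin{definition}[Central privacy; \citealp{dwork}]
A randomized algorithm $\mathcal A$ is $(\eps,\delta)$-DP if $\Pb\{\mathcal A(D)\in E\}\le e^\eps\Pb\{\mathcal A(D')\in E\}+\delta$ for all events $E$ and all data sets $D,D'$ that differ in one record. The case $\delta=0$ is pure DP.
\end{definition}

\begin{definition}[Local privacy; \citealp{djw}]
In an $\eps$-locally private protocol, user $i$ holds a record $o_i$ and releases $Z_i\sim Q_i(\cdot\mid o_i,Z_1,\dots,Z_{i-1})$, where $Q_i(E\mid o,\cdot)\le e^\eps Q_i(E\mid o',\cdot)$ for all $E,o,o'$. The estimator is computed from $Z_1,\dots,Z_n$.
\end{definition}

We use two standard tools. A vector of $\ell_1$ norm at most $\sigma$, computed from one record, can be released with $\eps$-local privacy by adding independent Laplace noise of scale $2\sigma/\eps$ to its entries. Next, let $S$ be a score on a finite set $\cN$ that changes by at most $\sigma$ when one record is replaced. The \emph{exponential mechanism} \citep{mt} draws an element with probability proportional to $\exp\{\eps S/(2\sigma)\}$. It is $(\eps,0)$-DP, and its score falls more than $u$ below the maximum with probability at most $|\cN|e^{-\eps u/(2\sigma)}$.

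\subsection{Initialization and the Halving Step}

Both algorithms start from an estimate of constant accuracy $\omega$ and then halve the error repeatedly. The two lemmas below are proved in Appendix \ref{app:half}.

\begin{lemma}[Initial estimator]\label{lem:init}
For each $\omega\in(0,1)$ there are a constant $\gamma_0>0$ and a family $\mathcal F$ of at most $e^{Cd}$ functions $G(x)=g(A_G^\top x)$, with $g\in\mathcal H$ and $P_G=A_GA_G^\top\in\mathcal G$, that have the following property. Under any law in $\mathcal P$, every $G\in\mathcal F$ that minimizes $\E\{Y-G(x)\}^2$ over $\mathcal F$ up to $\gamma_0$ satisfies
\begin{equation}\label{eq:init}
\|\nabla G(x)-\nabla F(x)\|_{L^4}\le\omega,\qquad\|P_G-P_\star\|_F\le\omega.
\end{equation}
\end{lemma}

Let $P=AA^\top\in\mathcal G$ be the current estimate, with $A^\top A=I_k$, and let $r$ be the current error bound. Put $z=A^\top x$. Let $\cN=\cN(P,r)$ be a maximal $\omega r$-separated subset of $\{P'\in\mathcal G:\|P'-P\|_F\le r\}$. Define
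\[
\tilde f(z)=F(Az),\qquad\phi_\star(x)=\frac{F(x)-F(Px)}r,\qquad\phi_{P'}(x)=\frac{\nabla G(x)^\top P'(I-P)x}r .
\]
Then $\tilde f$ lies in a constant multiple of $\mathcal H$, and
\begin{equation}\label{eq:plm}
\E(Y\mid x)=\tilde f(z)+r\phi_\star(x).
\end{equation}
The known function $\phi_{P'}$ is the prediction of $\phi_\star$ made by the candidate $P'$. We compare the two through a symmetric bilinear form $\cB$ such that, for some $b\ge1$, some $\Omega\subset\R^k$ and all square integrable $\phi$,
\begin{equation}\label{eq:form}
b^{-1}\,\E\big[\mathbf 1\{z\in\Omega\}\Var\{\phi(x)\mid z\}\big]\le\cB(\phi,\phi)\le b\,\E\phi(x)^2 .
\end{equation}
The corresponding criterion is $W(P')=2\cB(\phi_{P'},\phi_\star)-\cB(\phi_{P'},\phi_{P'})$.

\begin{lemma}[Halving step]\label{lem:half}
We have $|\cN|\le e^{Cd}$, with $C$ depending on $\omega$. Moreover, there is a constant $q>0$, and for each $b$ there are constants $\gamma,\omega_0>0$, such that the following holds. Suppose that \eqref{eq:init} holds, that $\|P-P_\star\|_F\le r\le\omega\le\omega_0$, and that \eqref{eq:form} holds with $\Pb(z\in\Omega)\ge1-q$. Then every $P'\in\cN$ with $W(P')\ge\max_{\cN}W-\gamma$ satisfies $\|P'-P_\star\|_F\le r/2$.
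\end{lemma}

It remains to evaluate such a criterion privately, without being misled by the nuisance $\tilde f$ in \eqref{eq:plm}.

\section{Dimension Reduction under Central Privacy}

\subsection{Minimax Lower Bound}

Let $\mathfrak R_{\eps,\delta}=\inf_{\hat P}\sup_{\mathcal P}(\E\|\hat P-P_\star\|_F^2)^{1/2}$, where the infimum is over $(\eps,\delta)$-DP estimators. Define
\[
\Rp(d)=\sqrt{\frac dn}+\frac d{n\eps},\qquad
\Rn(d)=\Big(\frac d{n^{\beta+1}}\Big)^{\frac1{k+2}}+\Big(\frac d{n^{\beta+1}\eps}\Big)^{\frac1{k+1}} .
\]

\begin{theorem}\label{thm:clow}
(i) $\mathfrak R_{\eps,0}\ge c\min\{1,\Rp(d)\}$.

(ii) If $n\eps\ge1$ and $0\le\delta\le\eps$, then for every $\eta>0$,
\[
\mathfrak R_{\eps,\delta}\ge c\,\Rp(1)+c_\eta\,n^{-\eta}\Rn(1).
\]
\end{theorem}

When $p=k+1$, the designs used for part (ii) have densities within a factor of two of the uniform density on a ball. A bounded departure from a spherical design is therefore enough to produce the nonparametric terms.

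\subsection{Algorithm in the Central Model}

Consider a batch whose size is Poisson with mean $N$. Divide $\R^k$ into cubes of side $H$, and each cube into subcubes of side $\tau H$, where
\[
H=N^{-1/k},\qquad\tau=1/\lceil H^\beta/(\omega r)\rceil .
\]
Let $v(u)$ be the row vector of the $D=\binom{k+\ell}k$ monomials of degree at most $\ell$. Call a cube \emph{active} if it contains the index values $z$ of exactly $D+1$ records of the batch, and the first two of these records lie in the same subcube. Number its records $0,\dots,D$, and let $u_i\in[0,1)^k$ be their rescaled positions in the cube. For numbers $a_0,\dots,a_D$ attached to these records, put
\begin{equation}\label{eq:contrast}
\Delta a=\det\begin{pmatrix}a_0&v(u_0)\\ \vdots&\vdots\\ a_D&v(u_D)\end{pmatrix}=\sum_{i=0}^Dc_ia_i .
\end{equation}
The weights $c_i$ are bounded by a constant, and $\Delta$ annihilates polynomials in $z$ of degree at most $\ell$. The score of a candidate $P'$ is
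\begin{equation}\label{eq:score}
S(P')=\sum_{\text{active cubes}}\Big\{2\,\Delta Y\,[\Delta\phi_{P'}]_\Lambda-r\,[\Delta\phi_{P'}]_\Lambda^2\Big\}.
\end{equation}
The number of active cubes is of order $m=N\tau^k$. The rate results from balancing the bias $\tau H^\beta$ against the sampling error $\sqrt{d/m}$ and the privacy error $d/(m\eps)$.

\begin{algo}[Central model]\label{alg:c}
The tuning constants are $\omega$, $\Lambda$ and $C_0$. Put $R=\Rp(d)+\Rn(d)$ and $r_t=2^{-t}\omega$.
\begin{enumerate}
\item If $r_1<C_0R$, return a fixed element of $\mathcal G$. Otherwise let $T$ be the largest integer with $r_T\ge C_0R$.
\item Draw independent Poisson batch sizes with means $N_t=n/\{8(T-t)^2\}$ for $0\le t<T$. If their sum exceeds $n/2$, return a fixed element of $\mathcal G$.
\item Select $G\in\mathcal F$ by the exponential mechanism with score $-\sum_{i\le n/2}\{Y_i-G(x_i)\}^2$. Set $P_0=P_G$.
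\item For $t=0,\dots,T-1$, take the next batch of unused records. Select $P_{t+1}\in\cN(P_t,r_t)$ by the exponential mechanism with score \eqref{eq:score}, computed with $(P,r,N)=(P_t,r_t,N_t)$.
\item Return $\hat P=P_T$.
\end{enumerate}
\end{algo}

\subsection{Privacy Guarantee and Upper Bound}

\begin{lemma}\label{lem:cpriv}
Algorithm \ref{alg:c} is $(\eps,0)$-DP on $(\R^p\times[-1,1])^n$.
\end{lemma}

\begin{theorem}[Convergence of Algorithm \ref{alg:c}]\label{thm:cup}
There are tuning constants, depending only on $k,\beta,L,\lambda$, for which
\[
\sup_{\mathcal P}\E\|\hat P-P_\star\|_F^2\le C\{\Rp(d)+\Rn(d)\}^2 .
\]
\end{theorem}

Each term of $\Rn(d)$ is a weighted geometric mean of $n^{-\beta/k}$ and the corresponding term of $\Rp(d)$. Theorems \ref{thm:clow} and \ref{thm:cup} therefore give the following rates.

\begin{corollary}
(i) If $\beta\ge k/2$, or more generally if $n^{-\beta/k}\le\Rp(d)$, then
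\[
\mathfrak R_{\eps,0}^2\asymp\min\Big\{1,\ \frac{s\log(ep/s)}n+\frac{s^2\log^2(ep/s)}{n^2\eps^2}\Big\}.
\]
(ii) Let $\beta<k/2$, $d=n^{o(1)}$, $\eps=n^{-a}$ with $0\le a\le1$, and $0\le\delta\le\eps$. Then
\[
\lim_{n\to\infty}\frac{-\log\mathfrak R_{\eps,\delta}}{\log n}=\min\Big\{\frac{\beta+1}{k+2},\ \frac{\beta+1-a}{k+1},\ 1-a\Big\}.
\]
\end{corollary}

The phases in (ii) meet at $a=(\beta+1)/(k+2)<1/2$ and at $a=1-\beta/k>1/2$. Between these values, the error is polynomially larger than the non-private error plus the parametric privacy cost $1/(n\eps)$.

\section{Dimension Reduction under Local Privacy}

\subsection{Minimax Lower Bound}

In this section $p$ is fixed, $s=p$, and $\nu=\eps\sqrt n\ge2$. We add one assumption on the design.

\begin{assumption}\label{as:C}
The vector $x$ is supported on the unit ball, where its density lies in $[1/L,L]$.
\end{assumption}

Let $\mathcal P_{\rm loc}$ consist of the laws in $\mathcal P$ that satisfy Assumption \ref{as:C}. Let $\mathfrak R_\eps^{\rm loc}$ be the minimax root-mean-square error over $\mathcal P_{\rm loc}$ among $\eps$-locally private protocols.

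\begin{theorem}\label{thm:llow}
For every $\beta>1$ and $\eta>0$,
\[
\mathfrak R^{\rm loc}_\eps\ge c\,\nu^{-1}+c_\eta\,\nu^{-\frac{\beta+1}{k+1}-\eta}.
\]
\end{theorem}

In particular, no protocol attains the parametric rate $1/\nu$ when $\beta<k$.

\subsection{Algorithm in the Local Model}

Without a curator, nobody can find the close pairs in \eqref{eq:contrast}. We instead build a bounded weight function $\psi(x)$ that is correlated with $\phi_{P'}$ and almost orthogonal to $\tilde f(z)$. A final group of users then estimates the correlation of $\psi$ with the response.

Let $\Omega\subset\R^k$ be a fixed union of dyadic cubes of side $2^{-j_0}$, contained in a centered ball of radius less than one. We take it so large that the rest of the unit ball has volume at most $q/L$. For every $A$ we then have $\Pb(z\in\Omega)\ge1-q$, and the density of $z$ lies in $[c,L]$ on $\Omega$. For a function $\psi(x)$, let $\bar\psi(z)$ be $\E(\psi\mid z)$ times the density of $z$. Thus $\bar1$ is the density itself.

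Let $J$ be the largest integer with $2^{Jk}\le\nu/\log^7\nu$, and put $H=2^{-J}$. Let $\tau$ be the largest power of two with
\[
\tau\le\omega\,\nu^{-(k-\beta)_+/\{k(k+1)\}}.
\]
For $j_0\le j\le J$, let $V_j$ be the space of functions that are polynomials of degree at most $\ell$ on each dyadic cube of side $2^{-j}$ in $\Omega$. Let $V_*$ be the space of functions that are constant on each dyadic cube of side $\tau H$ in $\Omega$. All these functions are zero outside $\Omega$.

Every request below goes to a fresh group of $n_1=\lfloor n/\log^6\nu\rfloor$ users. Let $V$ be one of the spaces above, with cubes of side $h$, and let $(b_a)$ be a basis of $V$ that is orthonormal in $L^2(dz)$ and whose elements are each supported on one cube. In the \emph{query} $\mathsf Q_V(\psi)$, each user releases the vector $([\psi(x)]_\Lambda b_a(z))_a$ by the Laplace mechanism. Its $\ell_1$ norm is at most $C\Lambda h^{-k/2}$. The answer is the element of $V$ whose coefficients are the averaged releases.

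\begin{algo}[Local model]\label{alg:l}
The tuning constants are $\omega$, $\Lambda$ and $C_0$. Put $M=\lceil C_0\log\nu\rceil$ and $\Rl=\nu^{-1}+\nu^{-(\beta+1)/(k+1)}$. If $\nu$ is below a large constant, return a fixed projection.

For each $G\in\mathcal F$, estimate $\E\{Y-G(x)\}^2$ from one group by the Laplace mechanism. Select the minimizer $G$, and set $P=P_G$ and $r=\omega$. While $r\ge\Rl(\log\nu)^{5+7\beta/k}$, perform the following run $M$ times for each $P'\in\cN(P,r)$, with $\phi=\phi_{P'}$.
\begin{enumerate}
\item Set $\psi(x)=\tau^k\{\phi(x)\,\mathsf Q_{V_*}(1)(z)-\mathsf Q_{V_*}(\phi)(z)\}$.
\item For $j=J,J-1,\dots,j_0$, repeat $M$ times the update $\psi\leftarrow\psi-L^{-1}\mathsf Q_{V_j}(\psi)$.
\item Let one group release $[\psi(x)]_\Lambda[2Y-r\phi(x)]_\Lambda$ by the Laplace mechanism. The value of the run is the average release divided by $r\tau^k$.
\end{enumerate}
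Replace $P$ by the candidate with the largest median value, and halve $r$. When the loop ends, return $\hat P=P$.
\end{algo}

For $\beta<k$, the histograms in step 1 are so fine that noise dominates each bin. They are useful because the expected value of $\psi$ integrates to zero over every bin. Step 2 moves from fine to coarse scales, so that each level removes the smooth part of the noise left by the preceding levels.

\subsection{Privacy Guarantee and Upper Bound}

Each user makes at most one Laplace release, so Algorithm \ref{alg:l} is $\eps$-locally private.

\begin{theorem}[Convergence of Algorithm \ref{alg:l}]\label{thm:lup}
If $\beta\ge k/2$, there are tuning constants for which
\[
\sup_{\mathcal P_{\rm loc}}\E\|\hat P-P_\star\|_F^2\le C(\log\nu)^{10+14\beta/k}\Big\{\frac1{n\eps^2}+(n\eps^2)^{-\frac{\beta+1}{k+1}}\Big\}.
\]
\end{theorem}

Together with Theorem \ref{thm:llow}, this determines the local minimax exponent throughout the range in which the non-private problem is parametric. It also shows that $1/\nu$ is attainable up to logarithmic factors if and only if $\beta\ge k$.

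\section{Conclusion and Discussion}

The parametric cost of private dimension reduction survives without the linearity condition when the link is smooth enough. The threshold is $\beta=k/2$ with a curator and $\beta=k$ without one.

Several questions remain open. In the central model, our lower bound does not match the dependence of $\Rn(d)$ on $d$ when $d$ grows polynomially. In the local model we have only a lower bound for $\beta<k/2$. We have not determined the subpolynomial factors or the dependence on $\lambda$, and we treat the model constants as known. Finally, the algorithms are designed to establish rates and have not been tested numerically.

\appendix

\section{Proofs for the Initialization and the Halving Step}\label{app:half}

For $P,P'\in\mathcal G$ we have $\|P'(I-P)\|_F=\|P'-P\|_F/\sqrt2$. Assumption \ref{as:B} and Minkowski's inequality give $\|Mx\|_{L^4}\le L^{1/4}\|M\|_F$ for every matrix $M$. In particular, $\phi_{P'}$ and $\phi_\star$ are bounded in $L^4$ by a constant when $\|P-P_\star\|_F\le r$. Put $\alpha=\min(\beta,2)-1$. The gradients of functions in $\mathcal H$ are uniformly bounded and uniformly $\alpha$-H\"older.

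\begin{proof}[Proof of Lemma \ref{lem:init}]
We first show that $\E(G-F)^2\le2\gamma_0$ implies \eqref{eq:init} for small $\gamma_0$. Write $G-F=h(U^\top x)$, where $U$ is an orthonormal basis of the span of $A_G$ and $B$, with $j\le2k$ columns. Given $a,\varrho>0$, cover the ball of radius $\varrho$ in $\R^j$ by $C_{a,\varrho}$ cubes on each of which $\nabla h$ varies by at most $a/(2\sqrt j)$. Suppose $\|\nabla h\|\ge a$ somewhere in a cube. Then one partial derivative is at least $a/(2\sqrt j)$ in absolute value on the whole cube, so $\{|h|\le\gamma_0^{1/4}\}$ has volume at most $C_a\gamma_0^{1/4}$ there. Assumption \ref{as:B} and Markov's inequality give
\[
\Pb\{\|\nabla G(x)-\nabla F(x)\|\ge a\}\le C\varrho^{-4}+C_{a,\varrho}\gamma_0^{1/4}+2\gamma_0^{1/2}.
\]
The gradients are bounded. Choosing $a$, then $\varrho$, then $\gamma_0$ therefore makes $\|\nabla G-\nabla F\|_{L^4}$ as small as we wish. Since $(I-P_G)\nabla G=0$, coverage gives
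\[
\tfrac\lambda2\|P_G-P_\star\|_F^2\le\E\|(I-P_G)\nabla F\|^2\le\E\|\nabla G-\nabla F\|^2,
\]
and \eqref{eq:init} follows.

By the Arzel\`a--Ascoli theorem, $\mathcal H$ has a finite net for the supremum norm on any ball. The $s$-row-sparse orthonormal matrices have a Frobenius net of any constant radius and of size $e^{Cd}$. Also $\|g(A^\top x)-g(B^\top x)\|_{L^2}\le C\|A-B\|_F$. Combining sufficiently fine nets, on a sufficiently large ball, gives $\mathcal F$ with $\min_{\mathcal F}\E(G-F)^2\le\gamma_0$. Finally, $\E(Y-G)^2-\E(G-F)^2$ does not depend on $G$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:half}]
By aligning principal vectors, each $P'\in\cN$ has an orthonormal basis $A'$ with $\|A'-A\|_F\le\|P'-P\|_F\le r$. These bases are $\omega r/2$-separated. A volume comparison for each row support gives $|\cN|\le\binom ps(1+4/\omega)^{sk}\le e^{Cd}$.

In the rest of the proof, constants do not depend on $\omega$. Let $\|\cdot\|_\cB$ be the seminorm of $\cB$. Then $W(P')=\|\phi_\star\|_\cB^2-\|\phi_\star-\phi_{P'}\|_\cB^2$. H\"older continuity of $\nabla f$ gives
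\[
\|\nabla F(x)-\nabla F(Px)\|_{L^4}\le Cr^\alpha,\qquad
\|\phi_\star-r^{-1}\nabla F(Px)^\top(I-P)x\|_{L^2}\le Cr^\alpha .
\]
Together with \eqref{eq:init} and $\nabla F=P_\star\nabla F$, this yields
\begin{equation}\label{eq:lin}
\|\phi_\star-\phi_{P'}-\chi\|_{L^2}\le C\omega^\alpha,\qquad\chi(x)=\nabla F(Px)^\top Mx,\quad M=r^{-1}P_\star(I-P')(I-P).
\end{equation}
We may assume $r\le1/4$. The operator norm of $(I-P')P$ is at most $r$, so
\[
\|P'-P_\star\|_F/(2r)\le\|M\|_F\le\|P'-P_\star\|_F/r\le2 .
\]
Some element of $\cN$ is within $\omega r$ of $P_\star$. For this element, $\|\phi_\star-\phi_{P'}\|_\cB\le C\sqrt b\,\omega^\alpha$.

Now let $\|P'-P_\star\|_F>r/2$, so that $\|M\|_F\ge1/4$. Put $y(z)=M^\top\nabla F(Az)$. Coverage gives $\E\|M^\top\nabla F(x)\|^2\ge\lambda/16$, and hence $\E\|y(z)\|^2\ge\lambda/32$ for small $\omega$. Since $y$ is bounded, $\Pb\{\|y(z)\|\ge c_1\}\ge4q$ for constants $c_1,q>0$.

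Let $U$ be an orthonormal basis of the row space of $M$. It has at most $k$ columns, all orthogonal to $A$. So $(z,U^\top x)$ has density at most $L$, and it lies in a ball of constant radius with probability at least $1-q$. We have $\chi=\langle U^\top y(z),U^\top x\rangle$ and $\|U^\top y\|=\|y\|$. When $\|y(z)\|\ge c_1$, the inequality $|\chi-\E(\chi\mid z)|\le c_2$ confines $U^\top x$ to a slab of width at most $2c_2/c_1$. For a small constant $c_2$, the part of these slabs inside the ball has probability at most $q$. Hence, with probability at least $q$, both $z\in\Omega$ and $|\chi-\E(\chi\mid z)|>c_2$. By \eqref{eq:form}, $\|\chi\|_\cB^2\ge qc_2^2/b$. In view of \eqref{eq:lin}, the lemma holds with $\gamma=qc_2^2/(2b)$ and small $\omega_0$.
\end{proof}

\section{Proof of the Minimax Lower Bounds}

Auxiliary symbols in this appendix are independent of those used for the algorithms.

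\subsection{Derivatives of a Private Test}

Consider a test based on the output of a private procedure. Let $\varphi(o_1,\dots,o_n)\in[0,1]$ be its acceptance probability, averaged over permutations of the records, and put $\Psi(\sP)=\int\varphi\,d\sP^{\otimes n}$. For a signed measure $\sigma$,
\begin{equation}\label{eq:taylor}
\Psi(\sP+\sigma)=\sum_{j=0}^n\Psi_j(\sigma,\dots,\sigma),\qquad
\Psi_j(\sigma_1,\dots,\sigma_j)=\binom nj\int\varphi\,d(\sigma_1\otimes\dots\otimes\sigma_j\otimes\sP^{\otimes(n-j)}).
\end{equation}

\begin{lemma}\label{lem:deriv}
Let $\sP$ be a probability measure, and let each $\sigma_l$ be a difference of two probability measures. Then $|\Psi_j(\sigma_1,\dots,\sigma_j)|\le\kappa K^j$ for all $j\ge1$, where
\[
(\kappa,K)=(\eps,2n)\ \text{ under $(\eps,\delta)$-DP with $\delta\le\eps$},\qquad(\kappa,K)=(1,5\nu)\ \text{ under local privacy}.
\]
\end{lemma}

\begin{proof}
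In the central model, replacing one record changes $\varphi$ by at most $1-e^{-\eps}+\delta\le2\eps$. Integrating first against $\sigma_1$ gives the bound $n^j\cdot2\eps\cdot2^{j-1}$.

In the local model, let $X_{il}$ be the density of $\int Q_i(\cdot\mid o,Z_{<i})\sigma_l(do)$ with respect to $\int Q_i(\cdot\mid o,Z_{<i})\sP(do)$, evaluated at $Z_i$. Then $|X_{il}|\le e^\eps-e^{-\eps}\le3\eps$, and under $\sP$ each $X_{il}$ has mean zero given $Z_{<i}$. For complex $a_1,\dots,a_j$, the Cauchy--Schwarz inequality and successive conditioning give
\[
\Big|\Psi\Big(\sP+\sum_la_l\sigma_l\Big)\Big|\le\E_\sP\Big|\prod_{i=1}^n\Big(1+\sum_la_lX_{il}\Big)\Big|\le\Big\{1+9\eps^2\Big(\sum_l|a_l|\Big)^2\Big\}^{n/2}.
\]
This is at most $e^{j/2}$ when all $|a_l|=1/(3\nu\sqrt j)$. The coefficient of $a_1\cdots a_j$ in this polynomial is $j!\,\Psi_j(\sigma_1,\dots,\sigma_j)$. By Cauchy's estimate, its modulus is at most $e^{j/2}(3\nu\sqrt j)^j\le j!\,(5\nu)^j$, since $j^{j/2}\le j!$.
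\end{proof}

We will use the usual reduction to testing. Suppose that two priors are supported on laws with targets $P^0$ and $P^1$, where $\|P^1-P^0\|_F\ge t$. If the prior means of $\Psi$ differ by at most $1/2$ for every test, then the minimax root-mean-square error is at least $t/4$.

\subsection{The Parametric Terms}

Let $z$ denote the first $k$ coordinates of $x$, and $w$ the next one. Fix a nonzero $C^\infty$ function $f_0$ supported in $\{\|z\|\le1/4\}$, with $|f_0|\le1/4$. Since its support is compact, $\int\nabla f_0\nabla f_0^\top dz\succ0$. All responses take values $\pm1$.

We use the following base design $\mu_0$. In the central model, $(z,w)$ is uniform on the unit ball of $\R^{k+1}$, and the other coordinates are independent standard normal. Its density is at most $C$ times the standard normal density. In the local model, $\mu_0$ is uniform on the unit ball of $\R^p$. In either case, any design whose density with respect to $\mu_0$ lies in $[1/2,2]$ satisfies the design assumptions.

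Under $\mu_0$, compare the regression functions $f_0(z)$ and $f_0(z+twe_1)$ for small $t$. Both satisfy Assumption \ref{as:A}, after rescaling the first index by $\sqrt{1+t^2}$. Their targets are at distance $\{2t^2/(1+t^2)\}^{1/2}\ge t$. The two laws have Kullback--Leibler divergence at most $Ct^2$ and total variation distance at most $Ct$. By Lemma \ref{lem:deriv} with $j=1$, applied along the segment joining them, the values of $\Psi$ differ by at most $C\kappa Kt$. By Pinsker's inequality they also differ by at most $C\sqrt n\,t$. This gives the lower bounds
\begin{equation}\label{eq:two}
c\min\{1,(\kappa K)^{-1}\}\qquad\text{and}\qquad cn^{-1/2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:clow}(i)]
By \eqref{eq:two}, we may assume that $d$ exceeds a large constant. The Varshamov--Gilbert bounds \citep[Lemmas 4.7 and 4.10]{massart} give $e^{cd}$ unit vectors $v\in\R^{p-k}$ that are $(s-k)$-sparse and $1/2$-separated. Let $x=(z,x')$ be standard normal, and let $\sP_v$ have regression function $f_0(z+t\langle v,x'\rangle e_1)$. For small $t$ these laws lie in $\mathcal P$, and their targets are $ct$-separated. Relative to the law $\sP_0$ with $v=0$, each has divergence at most $Ct^2$ and total variation distance at most $Ct$.

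Couple the samples from $\sP_v$ and $\sP_0$ so that they differ in at most $Cnt$ records on average, as in \citet{asz}. Under pure DP, data sets that differ in $h$ records give outputs with divergence at most $\eps h$. By convexity and data processing, the two output laws have divergence at most $C\min(nt^2,n\eps t)$. Fano's inequality with $t=c\min\{1,\Rp(d)\}$ completes the proof.
\end{proof}

\subsection{Random Designs with Prescribed Moments}

Say that a function $\mathcal K(x_1,\dots,x_j)$ has \emph{cost} at most $b$ if
\[
\mathcal K(x_1,\dots,x_j)=\int\prod_{i=1}^jg_{\upsilon,i}(x_i)\,\varsigma(d\upsilon),
\]
where the $g_{\upsilon,i}$ are jointly measurable and bounded by one, and the signed measure $\varsigma$ has total variation norm at most $b$. Cost is subadditive and submultiplicative. The next lemma is our version of the absorption step of \citet{al}.

\begin{lemma}\label{lem:real}
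Fix $J$, $a\in(0,1)$ and a finite set $\mathcal I$. There is $b_0>0$ with the following property. Let $\mathcal K_{\iota,j}$, for $\iota\in\mathcal I$ and $1\le j\le J$, be symmetric functions of $j$ variables with cost at most $b_0$. Then there are a random function $\rho$ with values in $[1-a,1+a]$ and random variables $|S_\iota|\le1$ such that
\[
\E\Big\{S_\iota\prod_{i\le j}\rho(x_i)\Big\}=\mathcal K_{\iota,j}(x_1,\dots,x_j)\,\E\prod_{i\le j}\rho(x_i),\qquad1\le j\le J .
\]
\end{lemma}

\begin{proof}
A \emph{mixture} is a finite signed measure on a measurably parametrized family of functions $\rho$ with values in $[1-a,1+a]$. Its $j$th moment is the integral of $\prod_{i\le j}\rho(x_i)$.

Let $\mathcal K$ be symmetric, of order $j$, and represented as above. Take $\rho=1+(a\vartheta/j)\sum_ie_ig_{\upsilon,i}$. Integrate $\upsilon$ against $\varsigma$, and average over $e\in\{\pm1\}^j$ with weight $\prod_ie_i$. Integrate $\vartheta$ against a finitely supported signed measure on $[-1,1]$ whose $l$th moment is $\mathbf 1\{l=j\}$ for $0\le l\le J$. The resulting moments of $\rho-1$ vanish up to order $J$, except for the $j$th, which equals $j!(a/j)^j\mathcal K$.

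Now let $\mathcal K_0=0,\mathcal K_1,\dots,\mathcal K_J$ be symmetric with cost at most $b$. Apply this construction to each centered target $\sum_{E\subset\{1,\dots,j\}}(-1)^{j-|E|}\mathcal K_{|E|}(x_E)$, rescale, and add. We obtain a mixture of norm at most $Cb$ with moments $\mathcal K_0,\dots,\mathcal K_J$.

Let $\pi^{(0)}$ be the unit mass at $\rho\equiv1$. Given a positive mixture $\pi^{(m)}$ with moments $q^{(m)}_j$, let $\pi_\iota^{(m+1)}$ be the mixture just constructed for the targets $\mathcal K_{\iota,j}q_j^{(m)}$. Put $\pi^{(m+1)}=\sum_\iota|\pi_\iota^{(m+1)}|$, taking all parameter spaces disjoint. The mass of $\pi^{(m+1)}$ is at most $C|\mathcal I|2^Jb_0\le1/2$ times that of $\pi^{(m)}$. So $\pi=\sum_{m\ge0}\pi^{(m)}$ is finite. The mixture $\pi_\iota=\sum_{m\ge1}\pi^{(m)}_\iota$ satisfies $|\pi_\iota|\le\pi$, and its $j$th moment is $\mathcal K_{\iota,j}$ times that of $\pi$. Take $S_\iota=d\pi_\iota/d\pi$, and then normalize $\pi$.
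\end{proof}

\subsection{The Two Priors}

Fix $\theta\in(0,1/2)$ and a small constant $a>0$. From now on constants may depend on $\theta$, and $K$ is sufficiently large. For $\tau\in(0,1]$ and a small constant $c_*$, put
\begin{equation}\label{eq:par}
J=\lceil2/\theta\rceil,\qquad H=K^{-(1+\theta)/k},\qquad t=c_*H^\beta\tau^{1+\theta}.
\end{equation}
There is one cell $Q$ for each point $z_Q\in H\mathbb Z^k$ with $\|z_Q\|\le1/3$. In the coordinate $u=(z-z_Q)/H$, its \emph{core} is $[-\frac12,\frac12)^k$ and its \emph{region} is $[-\frac32,\frac32)^k$. The cores are disjoint and cover $\{\|z\|\le0.3\}$. The regions lie in $\{\|z\|\le1/2\}$.

Let $\chi(u)=\prod_l(1-u_l^2)_+^M$, with an integer $M\ge\max\{\beta+1,2k/(\beta-1)\}$. Let $p_\xi$ be the polynomial of degree at most $J-1$ with coefficient vector $\xi$, and let $\Xi$ be the cube of vectors with entries in $[-1,1]$. Put $g_\xi=a_*H^\beta\chi p_\xi$. We choose the constant $a_*$ so small that $\sum_Qg_{\xi_Q}\{(z-z_Q)/H\}$ has $\beta$-H\"older norm at most one for all $\xi_Q\in\Xi$. A cell contributes one of the following two functions to the regression:
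\[
h^0_\xi(x)=g_\xi(u),\qquad h^1_\xi(x)=g_\xi(u+twe_1/H)+\mathbf 1_{\rm core}(u)\{f_0(z+twe_1)-f_0(z)\}.
\]
Both are $O(H^\beta)$ and vanish outside the region.

\begin{lemma}\label{lem:match}
For each cell there are two laws $\Pi^0,\Pi^1$ of a pair $(\rho,\xi)$, where $\xi\in\Xi$ and $\rho$ is a function of $x$ on the region with values in $[1-a,1+a]$, such that the following holds. Let $|F_-|\le1/2$ be any function. Let $\sm$ be any measure on the records $o=(x,y)$ in the region whose $u$-marginal has density at most $CH^k$. Define
\[
\Gamma^\sigma(o)=\rho(x)\Big\{1+\frac{y\,h^\sigma_\xi(x)}{1+yF_-(x)}\Big\},\qquad
\Delta_j=\E_{\Pi^1}\prod_{i\le j}\{\Gamma^1(o_i)-1\}-\E_{\Pi^0}\prod_{i\le j}\{\Gamma^0(o_i)-1\}.
\]
Then, for $m=1$ and $m=2$,
\begin{equation}\label{eq:match}
\sum_{j\ge1}K^j\int|\Delta_j|^m\,d\sm^{\otimes j}\le CH^k\big(Kt^m\tau^{k-\theta}+K^{-1}\big).
\end{equation}
\end{lemma}

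\begin{proof}
\emph{Step 1: the change to be imitated.} Let $\zeta=H^{\beta-1}$, so that $t/H\le\zeta$ and $\zeta^M\le K^{-2}$. Let $E$ be the set of $u\in(-1,1)^k$ whose first coordinate is at most $1-\zeta$ in absolute value. It contains the core. Put
\[
b_\xi(x)=\mathbf 1_E(u)\,\frac{h^1_\xi(x)-h^0_\xi(x)}{a_*H^\beta\chi(u)} .
\]
On $E$ we have $\chi(u+twe_1/H)/\chi(u)=1+O\{t/(H\zeta)\}$, and $\chi\ge c$ on the core. Hence $b_\xi(x)$ is affine in $\xi$, with coefficients bounded by $Ct/H^\beta$. Also $|h^1_\xi-h^0_\xi|\le Ct$ everywhere. Outside $E$, the mean value theorem gives $|h^1_\xi-h^0_\xi|\le CH^\beta\zeta^{M-1}t/H\le CtK^{-2}$.

\emph{Step 2: truncated interpolation.} Consider points $x_1,\dots,x_j$ with $j\le J$ and positions $u_1,\dots,u_j$ in the region. Define
\[
\mathcal L_i(u)=\int_{\mathcal R}\prod_{l\ne i}\langle u-u_l,u_i-u_l\rangle e^{-s_l\|u_i-u_l\|^2}ds,\qquad
\mathcal R=\Big\{s\in(0,\infty)^{j-1}:\prod_{l\ne i}(1+s_l)\le\tau^{-2}\Big\},
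\]
with $\mathcal L_1=1$ if $j=1$. This is a polynomial of degree at most $J-1$, and $\mathcal L_i(u_l)=0$ for $l\ne i$. Let $E_l$ be independent standard exponential variables. For distinct positions, Markov's inequality with exponent $(k-\theta)/2$ gives
\begin{equation}\label{eq:defect}
1-\mathcal L_i(u_i)=\Pb\Big\{\prod_{l\ne i}\Big(1+\frac{E_l}{\|u_i-u_l\|^2}\Big)>\tau^{-2}\Big\}\le C\tau^{k-\theta}\prod_{l\ne i}\|u_i-u_l\|^{\theta-k}.
\end{equation}
The last product is Lebesgue integrable over the region.

For a standard normal $Z\in\R^k$, we have $ve^{-s\|v\|^2}=(2s)^{-1/2}\E\{Z\sin(\sqrt{2s}\langle Z,v\rangle)\}$. By the addition formula for the sine, each coordinate of $(u_i-u_l)e^{-s\|u_i-u_l\|^2}$ has cost at most $Cs^{-1/2}$. So each coefficient of $\mathcal L_i$ has cost at most
\[
C\int_{\mathcal R}\prod_ls_l^{-1/2}ds\le C\tau^{-1-\theta}\Big\{\int_0^\infty s^{-1/2}(1+s)^{-(1+\theta)/2}ds\Big\}^{j-1}\le C\tau^{-1-\theta}.
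\]
Let $T\xi$ be the coefficient vector of $p_\xi+\sum_ib_\xi(x_i)\mathcal L_i$. The map $\xi\mapsto T\xi-\xi$ is affine. Its coefficients are symmetric in $x_1,\dots,x_j$, and by \eqref{eq:par} they have cost at most $Cc_*$. The difference $h^1_\xi(x_i)-h^0_{T\xi}(x_i)$ equals $(h^1_\xi-h^0_\xi)(x_i)$ times $1-\mathbf 1_E(u_i)\mathcal L_i(u_i)$. Step 1 therefore gives
\begin{equation}\label{eq:res}
|h^1_\xi(x_i)-h^0_{T\xi}(x_i)|\le Ct\{1-\mathcal L_i(u_i)+K^{-2}\},\qquad\xi\in\Xi .
\end{equation}

\emph{Step 3: the laws.} Let $d\xi$ be the uniform probability on $\Xi$. Let $\{1\}\cup\{\mathsf p_\iota\}_{\iota\in\mathcal I}$ be an orthonormal basis of the polynomials in $\xi$ of degree at most $J$, and put $a_1=1/\sup_\Xi\sum_\iota|\mathsf p_\iota|$. The function $\mathcal K_{\iota,j}=a_1^{-1}\int\mathsf p_\iota(T\xi)\,d\xi$ is a polynomial, with no constant term, in the coefficients of $T\xi-\xi$. Its cost is at most $b_0$ if $c_*$ is small. Take $(\rho,(S_\iota))$ from Lemma \ref{lem:real}.

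Under $\Pi^1$, let $\xi$ be uniform and independent of $(\rho,(S_\iota))$. Obtain $\Pi^0$ by multiplying this joint law by the density $1+a_1\sum_\iota S_\iota\mathsf p_\iota(\xi)$. For $j\le J$ and every polynomial $\Phi$ of degree at most $J$, expansion in the basis gives
\[
\E_{\Pi^0}\Big\{\Phi(\xi)\prod_{i\le j}\rho(x_i)\Big\}=\E_{\Pi^1}\Big\{\Phi(T\xi)\prod_{i\le j}\rho(x_i)\Big\}.
\]

\emph{Step 4: the moments.} The product $\prod_{i\le j}\Gamma^0(o_i)/\rho(x_i)$ is such a polynomial. By \eqref{eq:res},
\[
\Big|\E_{\Pi^1}\prod_{i\le j}\Gamma^1(o_i)-\E_{\Pi^0}\prod_{i\le j}\Gamma^0(o_i)\Big|\le Ct\sum_{i\le j}\{1-\mathcal L_i(u_i)+K^{-2}\}.
\]
Now $\Delta_j$ is an alternating sum of these differences over subsets of the $j$ records. Since $0\le1-\mathcal L_i(u_i)\le1$, \eqref{eq:defect} gives
\[
\int|\Delta_j|^md\sm^{\otimes j}\le Ct^mH^{kj}(\tau^{k-\theta}+K^{-2}),\qquad j\le J .
\]
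As $KH^k=K^{-\theta}\le1$, these terms obey \eqref{eq:match}. For $j>J$ we use $|\Gamma^\sigma-1|\le1$. Those terms sum to at most $C(KH^k)^{J+1}\le CH^k/K$.
\end{proof}

Given bits $\sigma_Q$, draw $(\rho_Q,\xi_Q)\sim\Pi^{\sigma_Q}$ independently over the cells. Extend each $\rho_Q$ by one outside its region, and put
\[
\rho=\prod_Q\rho_Q,\qquad F=f_0(z)+\sum_Qh^{\sigma_Q}_{\xi_Q}.
\]
A point lies in at most $3^k$ regions, so $\rho$ is uniformly close to one for small $a$. Let $f(z)=f_0(z)+\sum_Qg_{\xi_Q}\{(z-z_Q)/H\}$. If all bits are zero, then $F=f(z)$. If all bits are one, then $F=f(z+twe_1)$. Since $\nabla f=\nabla f_0+O(H^{\beta-1})$, both satisfy Assumption \ref{as:A} under any design with $\mu_0$-density in $[1/2,2]$. These are our two priors. Their targets are deterministic and at least $t$ apart.

\subsection{The Nonparametric Terms}

\begin{proof}[Proof of Theorem \ref{thm:clow}(ii) and Theorem \ref{thm:llow}]
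The parametric terms are given by \eqref{eq:two}. So are all terms when $K$ is bounded, after decreasing $c_\eta$.

\emph{The privacy terms.} Take $(\kappa,K)$ from Lemma \ref{lem:deriv}. We prove the lower bound
\begin{equation}\label{eq:goal}
c_\eta K^{-\eta}(\kappa K^{\beta+1})^{-1/(k+1)},
\end{equation}
which is the required term in both models. If $\kappa K<K^{\beta/k}$, it follows from \eqref{eq:two}. So assume $\kappa K\ge K^{\beta/k}$.

Let the design have $\mu_0$-density $\rho$ on $\{\|z\|\le1/2\}$. On $\{\|z\|>1/2\}$, let its $\mu_0$-density be the constant that makes the total mass one. This constant lies in $[1/2,2]$ for small $a$. Since $F=0$ on the second set, the conditional law $\mathsf U$ of a record in that set is fixed.

Change the bits from zero to one, one cell at a time, and condition on the variables of the other cells. Let $\sP_-$ be the law of a record when the current cell has $\rho_Q\equiv1$ and contributes nothing to $F$. Let $F_-$ be its regression function and $\sm$ its restriction to the region. The actual law of a record is
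\[
\sP_-+\int\{\Gamma^{\sigma_Q}(o)-1\}(\delta_o-\mathsf U)\,\sm(do).
\]
By \eqref{eq:taylor} and Lemma \ref{lem:deriv}, changing $\sigma_Q$ alters the mean of $\Psi$ by at most $\kappa\sum_jK^j\int|\Delta_j|\,d\sm^{\otimes j}$. There are at most $CH^{-k}$ cells. By \eqref{eq:match} and \eqref{eq:par}, the two prior means of $\Psi$ differ by at most
\[
C\kappa Kt\tau^{k-\theta}+C/K\le C\kappa K^{1-\beta/k}\tau^{k+1}+C/K .
\]
This is at most $1/2$ for $\tau=c(\kappa K^{1-\beta/k})^{-1/(k+1)}$, which lies in $[c/K,1]$. Then
\[
t\ge cK^{-\theta(1+\beta/k)}(\kappa K^{\beta+1})^{-1/(k+1)},
\]
and \eqref{eq:goal} follows by taking $\theta$ small.

\emph{The term $n^{-(\beta+1)/(k+2)}$.} By \eqref{eq:two}, we may assume $\beta<k/2$. Take $K=4n$, and let the design have $\mu_0$-density $\rho/\int\rho\,d\mu_0$. Consider the Poisson process of records with intensity $K\rho(x)\mu_0(dx)\{1+yF(x)\}/2$. It supplies $n$ independent records with probability $1-o(1)$. So it suffices to show that its laws under the two priors are within $1/4$ in total variation.

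Split the cells into $3^k$ classes, each with disjoint regions. Change the bits one class at a time, conditioning on the other classes. The processes in the regions of the current class are then independent, and the process elsewhere is independent of them and unchanged. In one region the intensity is $K\Gamma^\sigma\sm$, with $\sm$ and $F_-$ determined by the other classes. Its likelihood ratio $\mathcal Z_\Gamma$ with respect to the process of intensity $K\sm$ satisfies
\[
\E\,\mathcal Z_\Gamma\mathcal Z_{\Gamma'}=\exp\Big\{K\int(\Gamma-1)(\Gamma'-1)\,d\sm\Big\}.
\]
The mixture ratios $\mathcal Z^\sigma=\E_{\Pi^\sigma}\mathcal Z_{\Gamma^\sigma}$ therefore satisfy $\E(\mathcal Z^1-\mathcal Z^0)^2=\sum_j(K^j/j!)\int\Delta_j^2\,d\sm^{\otimes j}$. If the region contains at most $J$ points, then $\mathcal Z^0\ge c$. Under either mixture, it contains more with probability at most $C(KH^k)^{J+1}\le CH^k/K$. By \eqref{eq:match}, the squared Hellinger distance in one region is at most $CH^k(Kt^2\tau^{k-\theta}+1/K)$.

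Sum over the regions of a class, and use the triangle inequality over the classes. The total squared Hellinger distance is at most $CK^{1-2\beta/k}\tau^{k+2}+C/K$. It is as small as required for $\tau=cK^{-(1-2\beta/k)/(k+2)}$. Then $t\ge cK^{-\theta(1+\beta/k)}K^{-(\beta+1)/(k+2)}$, which completes the proof.
\end{proof}

\section{Proof of the Upper Bound under Central Privacy}

\begin{proof}[Proof of Lemma \ref{lem:cpriv}]
The score in step 3 has sensitivity at most $(1+L)^2$. Each summand of \eqref{eq:score} is bounded by a constant on every data set. Replacing a record affects only the cube it leaves and the cube it enters, so \eqref{eq:score} has constant sensitivity. The batches are chosen independently of the data. Each record enters at most one selection, and that selection is $(\eps,0)$-DP given the earlier outputs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cup}]
The loss is at most $2k$, so we may assume $r_1\ge C_0R$. Then $n\eps\ge C_0d$ and $T\le\log_2n$, so all $N_t\ge1$ for large $C_0$. The batch sizes have total mean below $n/4$, and step 2 aborts with probability at most $e^{-cn}$. We may therefore analyze step 4 as if the supply of records were unlimited.

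Fix a round, and condition on a past in which \eqref{eq:init} holds and $\|P-P_\star\|_F\le r$. Let $\mu$ be the law of $z$, and put
\[
m=N\tau^k,\qquad\cB(\phi,\phi')=m^{-1}\E\sum_{\rm active}\Delta\phi\,\Delta\phi' .
\]
Constants in Steps 1 and 2 do not depend on the tuning constants.

\emph{Step 1: $\cB$ satisfies \eqref{eq:form}.} By Poisson sampling the cubes are independent. For a function $h$ of the $D+1$ records of a cube,
\begin{equation}\label{eq:palm}
\E\sum_{\rm active}h=\sum_Q\frac{e^{-N\mu(Q)}N^{D+1}}{(D+1)!}\,\E\big[h\,\mathbf 1\{z_0,\dots,z_D\in Q,\ z_0\text{ and }z_1\text{ share a subcube}\}\big],
\end{equation}
where the records on the right are independent. We have $N\mu(Q)\le L$ for cubes and $N\mu(Q')\le L\tau^k$ for subcubes. Integrating out all records but one gives
\begin{equation}\label{eq:mom}
\E\#\{\text{active cubes}\}\le Cm,\qquad\E\sum_{\rm active}|\Delta\phi|^j\le Cm\,\E|\phi|^j\quad(1\le j\le4).
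\end{equation}
The case $j=2$ is the upper bound in \eqref{eq:form}.

Let $\Omega$ be the set of $z$ whose cube and subcube satisfy $N\mu(Q)\ge a$ and $N\mu(Q')\ge a\tau^k$. For any $\varrho>0$, we have $\mu(\Omega^c)\le C\varrho^{-4}+2a(2\varrho+2)^k$. This is at most $q$ for suitable constants $\varrho$ and $a$.

Given the index values, the records are independent, so $\E\{(\Delta\phi)^2\mid z_0,\dots,z_D\}\ge c_0^2\Var(\phi\mid z_0)$. The weight $c_0=\det\{v(u_i)\}_{i=1}^D$ is a nonzero polynomial. It is invariant under a common translation of $u_1,\dots,u_D$, because translation acts on the monomials by a unit triangular matrix. Hence the volume of $\{(u_2,\dots,u_D):|c_0|\le c\}$ tends to zero with $c$, uniformly in $u_1$. Choose $c$ so that this set has $(N\mu)^{\otimes(D-1)}$-measure at most $a^{D-1}/2$. For $z_0\in\Omega$, the integral of $c_0^2$ against $(N\mu)^{\otimes D}$ over $Q'\times Q^{D-1}$ is then at least $c^2a^D\tau^k/2$. With \eqref{eq:palm}, this proves the lower bound in \eqref{eq:form} for a constant $b$. Let $\gamma$ and $\omega_0$ be given by Lemma \ref{lem:half}.

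\emph{Step 2: the mean of the score.} Subtract from $\tilde f$ its Taylor polynomial of degree $\ell$ at $z_1$, which leaves $\Delta\tilde f$ unchanged. The remainder is zero at $z_1$, at most $C(\tau H)^\beta$ at $z_0$, and at most $CH^\beta$ at the other points. For $i\ge2$, the minor $c_i$ has two rows within $C\tau$ of each other, so $|c_i|\le C\tau$. Thus $|\Delta\tilde f|\le C\tau H^\beta\le C\omega r$.

By \eqref{eq:plm}, the mean of $\Delta Y$ given the covariates is $\Delta\tilde f+r\Delta\phi_\star$. Using $|y-[y]_\Lambda|\le y^2/\Lambda$ and \eqref{eq:mom}, we obtain
\[
|\E S(P')/(mr)-W(P')|\le C(\omega+1/\Lambda).
\]
Fix $\omega\le\omega_0$ and $\Lambda$ so that the right side is at most $\gamma/8$.

\emph{Step 3: one round.} The score is a sum of independent bounded terms with total variance at most $Cm$. By Bernstein's inequality, $|S(P')-\E S(P')|>\gamma mr/8$ has probability at most $2e^{-cmr^2}$. The selected score is more than $\gamma mr/2$ below the maximum with probability at most $|\cN|e^{-c\eps mr}$. Outside these events, the selected candidate maximizes $W$ up to $\gamma$. By Lemma \ref{lem:half}, the round fails to reach error $r/2$ with probability at most
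\begin{equation}\label{eq:fail}
3\exp\{Cd-c\,m\min(r^2,\eps r)\}.
\end{equation}
Let $i=T-t\ge1$. We have $m\ge c\min(N,N^{\beta+1}r^k)$, $N=n/(8i^2)$ and $r\ge2^iC_0R$. Each of $nR^2$, $n\eps R$, $n^{\beta+1}R^{k+2}$ and $n^{\beta+1}\eps R^{k+1}$ is at least $d$. Hence
\[
m\min(r^2,\eps r)\ge c\,2^ii^{-2\beta-2}C_0d\ge c\,C_0\,i\,d .
\]
For large $C_0$, \eqref{eq:fail} is at most $8^{-i}$.

\emph{Step 4: the risk.} By Hoeffding's inequality, the exponential mechanism and Lemma \ref{lem:init}, \eqref{eq:init} fails with probability at most $3e^{Cd-cn\eps}$. This is at most $C/(n\eps)^2$ for large $C_0$. If \eqref{eq:init} holds and no round fails, the final error is at most $r_T<2C_0R$. If round $t$ is the first to fail, the final error is at most $r_t+\sum_{t'\ge t}r_{t'}\le3\cdot2^ir_T$, because round $t'$ moves the estimate by at most $r_{t'}$. Therefore
\[
\E\|\hat P-P_\star\|_F^2\le r_T^2\Big(1+9\sum_{i\ge1}4^i8^{-i}\Big)+\frac C{(n\eps)^2}+Ce^{-cn}\le CR^2 .\qedhere
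\]
\end{proof}

\section{Proof of the Upper Bound under Local Privacy}

\begin{proof}[Proof of Theorem \ref{thm:lup}]
We may assume that $\nu$ is large. Since $p$ is fixed, $\mathcal F$ and $\cN$ have constant size. The algorithm uses $O(\log^4\nu)$ groups, so there are enough users. Put $\nu_1=\eps\sqrt{n_1}\asymp\nu/\log^3\nu$.

Fix a round in which \eqref{eq:init} holds and $\|P-P_\star\|_F\le r$, and consider one run. Since $\|x\|\le1$, the functions $\phi$ and $\phi_\star$ are bounded by a constant that does not depend on the tuning constants. We use the inner product $\langle\psi,v\rangle=\E[\psi(x)v(x)\mathbf 1\{z\in\Omega\}]$ and its norm $\|\cdot\|_\Omega$. Let $\Pi_j$ be the orthogonal projection onto $V_j$ for this inner product, with $\Pi_{j_0-1}=0$. Let ${\rm pr}_V$ be the orthogonal projection onto $V$ in $L^2(\Omega,dz)$.

\emph{Step 1: the noise of a query.} Write $\mathsf Q_V(\psi)={\rm pr}_V\overline{[\psi]_\Lambda}+\xi$, where $V$ has cubes of side $h$. Given the past, $\xi$ is centered. Adding the sampling and Laplace variances gives
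\begin{equation}\label{eq:var}
\E\Big\{\Big(\int\xi v\,dz\Big)^2\Bigm|\text{past}\Big\}\le Ch^{-k}\nu_1^{-2}\int_\Omega v^2dz .
\end{equation}
By Bernstein's inequality for each coefficient and a union bound, with probability $1-o(1)$ all queries of the run satisfy
\begin{equation}\label{eq:sup}
\|\xi\|_\infty\le C\Lambda h^{-k}\nu_1^{-1}\sqrt{\log\nu}.
\end{equation}

\emph{Step 2: the update operators.} Without noise or truncation, an update at level $j$ applies $\cT_j\psi=\psi-L^{-1}{\rm pr}_{V_j}\bar\psi$. We have
\[
\langle\psi-\cT_j\psi,v\rangle=L^{-1}\int({\rm pr}_{V_j}\bar\psi)({\rm pr}_{V_j}\bar v)\,dz .
\]
So $\cT_j$ is self-adjoint, and it is the identity on the orthogonal complement of $V_j$. For $\psi\in V_j$ we have $\bar\psi=\bar1\psi$ and $\int\psi\,{\rm pr}_{V_j}\bar\psi\,dz=\|\psi\|_\Omega^2$. Since $c\le\bar1\le L$, it follows that
\[
c\|\psi\|_\Omega^2\le\int({\rm pr}_{V_j}\bar\psi)^2dz\le L\|\psi\|_\Omega^2 .
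\]
The spectrum of $\cT_j$ on $V_j$ thus lies in $[0,1-c/L]$. For large $C_0$, $\cT_j^M$ is within $\nu^{-11}$ of $I-\Pi_j$ in operator norm. The spaces $V_j$ are nested, so
\begin{equation}\label{eq:prod}
\|\cT_{j'}^M\cdots\cT_j^M-(I-\Pi_j)\|_{\rm op}\le\nu^{-10},\qquad j_0\le j'\le j\le J .
\end{equation}

\emph{Step 3: truncation is inactive.} The operators $\Pi_j$ and $I-\cT_j^i$ act separately on each cube of level $j$. On each cube they are $L^2$ contractions with values in the polynomials of degree at most $\ell$. By equivalence of norms on these polynomials, they are bounded on $L^\infty$ by a constant. The difference in \eqref{eq:prod} takes values in $V_J$, so its norm on $L^\infty$ is at most $C2^{Jk/2}\nu^{-10}$. A product of consecutive updates consists of complete levels and at most two incomplete ones. Its norm on $L^\infty$ is therefore at most a constant that does not depend on the tuning constants.

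On the event \eqref{eq:sup}, the initial $\psi$ is bounded by such a constant plus $o(1)$. Each of the $O(\log^2\nu)$ updates adds noise of size $O(\log^{-7/2}\nu)$. By induction, $\|\psi\|_\infty\le\Lambda$ throughout the run if $\Lambda$ is a large enough constant, and no truncation takes effect. On this event the final weight is
\[
\psi=\tau^k\cT\psi^\circ+\zeta,\qquad\psi^\circ=\phi\,{\rm pr}_{V_*}\bar1-{\rm pr}_{V_*}\bar\phi .
\]
Here $\cT$ is the product of all updates, and $\zeta$ is the sum of the noise terms, each passed through the later updates. We define $\zeta$ by this sum on the whole probability space.

\emph{Step 4: the random part.} For fixed $v$, $\langle\zeta,v\rangle$ is a sum of martingale differences. By self-adjointness, a noise term from level $j$ is paired with $v'=\cT_j^i\cT_{j-1}^M\cdots\cT_{j_0}^Mv$ for some $i$. By \eqref{eq:prod},
\[
\|v'\|_\Omega\le\|v-\Pi_{j-1}v\|_\Omega+\nu^{-10}\|v\|_\Omega .
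\]
Since $\int_\Omega(\overline{v'})^2dz\le L\|v'\|_\Omega^2$, \eqref{eq:var} bounds the variance of this term by $C2^{jk}\nu_1^{-2}\|v'\|_\Omega^2$. For the two histogram queries, the factor $2^{jk}$ is replaced by $\tau^{2k}(\tau H)^{-k}\le2^{Jk}$. Hence
\[
\E\langle\zeta,v\rangle^2\le CM\nu_1^{-2}\sum_{j=j_0}^J2^{jk}\big(\|v-\Pi_{j-1}v\|_\Omega^2+\nu^{-20}\|v\|_\Omega^2\big).
\]
Taylor's theorem gives $\|\tilde f-\Pi_{j-1}\tilde f\|_\Omega\le C2^{-j\beta}$. Using $\beta\ge k/2$ and $2^{Jk}\le\nu/\log^7\nu$, we obtain
\begin{equation}\label{eq:noise}
\E\langle\zeta,\tilde f\rangle^2\le C\nu^{-2}\log^8\nu,\qquad\E\langle\zeta,2\phi_\star-\phi\rangle^2\le C/\nu .
\end{equation}

\emph{Step 5: the deterministic part.} On a cube $Q'$ of side $\tau H$, we have $\psi^\circ=w_{Q'}\{\phi-\E(\phi\mid z\in Q')\}$, where $w_{Q'}\in[c,L]$ is the average density of $z$ on $Q'$. Thus $\langle\psi^\circ,v\rangle=\cB(\phi,v)$ for the form
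\[
\cB(\phi,v)=\sum_{Q'\subset\Omega}w_{Q'}\,\Pb(z\in Q')\operatorname{Cov}(\phi,v\mid z\in Q').
\]
This form satisfies \eqref{eq:form} with a constant $b$. Let $\gamma$ and $\omega_0$ be given by Lemma \ref{lem:half}.

The function $\psi^\circ$ is bounded and has mean zero on each $Q'$. So for a cube $Q$ of side $H$ and a function $v(z)$ with Lipschitz constant ${\rm Lip}_Q(v)$ on $Q$,
\[
|\langle\psi^\circ,v\mathbf 1_Q\rangle|\le C\tau H\,{\rm Lip}_Q(v)\,\Pb(z\in Q).
\]
For $v\in V_J$, $H\,{\rm Lip}_Q(v)$ is at most a constant times the root mean square of $v$ on $Q$. It follows that $\|\Pi_J\psi^\circ\|_\Omega\le C\tau$. Next, let $v$ be $\tilde f$ minus its piecewise Taylor polynomial in $V_J$. Then $|v|\le CH^\beta$ and ${\rm Lip}_Q(v)\le CH^{\beta-1}$, so
\[
|\langle\psi^\circ-\Pi_J\psi^\circ,\tilde f\rangle|=|\langle\psi^\circ-\Pi_J\psi^\circ,v\rangle|\le C\tau H^\beta .
\]
By \eqref{eq:prod}, $\cT\psi^\circ$ is within $C\nu^{-10}$ of $\psi^\circ-\Pi_J\psi^\circ$.

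\emph{Step 6: conclusion.} When no truncation takes effect, \eqref{eq:plm} shows that the average release in the last step of the run has conditional mean $\langle\psi,2\tilde f+r(2\phi_\star-\phi)\rangle$. Its conditional variance is at most $C\nu_1^{-2}$. Also $\langle\psi^\circ,2\phi_\star-\phi\rangle=W(P')$. By \eqref{eq:noise}, Step 5 and Chebyshev's inequality, with probability at least $3/4$ the value of the run differs from $W(P')$ by at most
\[
C_1\tau+C\Big(\frac{\tau H^\beta}r+\frac{\log^4\nu}{r\tau^k\nu}+\frac1{\tau^k\sqrt\nu}\Big),
\]
where $C_1$ does not depend on the tuning constants. Choose $\omega\le\omega_0$ with $C_1\omega\le\gamma/4$, and recall that $\tau\le\omega$. The definitions of $H$ and $\tau$ give
\[
\tau H^\beta\le C\Rl(\log\nu)^{7\beta/k},\qquad\frac1{\tau^k\nu}\le C\Rl,\qquad\tau^k\sqrt\nu\ge c\,\nu^{1/(2k+2)} .
\]
Since $r\ge\Rl(\log\nu)^{5+7\beta/k}$, the error is at most $\gamma/2$ for large $\nu$.

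For large $C_0$, the median of $M$ runs has this accuracy with probability at least $1-\nu^{-3}$. If all medians are accurate, Lemma \ref{lem:half} shows that the round reaches error $r/2$. By Bernstein's inequality and Lemma \ref{lem:init}, the initial selection satisfies \eqref{eq:init} with probability at least $1-Ce^{-c\nu_1^2}$. There are $O(\log\nu)$ rounds. So with probability at least $1-C\nu^{-2}$, the final error is at most $\Rl(\log\nu)^{5+7\beta/k}$. The loss is at most $2k$ on the remaining event, and the theorem follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Acharya et~al.(2021)]{asz}
Acharya, J., Sun, Z., and Zhang, H. (2021). ``Differentially private Assouad, Fano, and Le Cam.'' In \emph{Algorithmic Learning Theory}, 48--78.

\bibitem[Aronow and Lopatto(2026)]{al}
Aronow, P.M. and Lopatto, P. (2026). ``Nearly-minimax variance estimation under rough random design.'' arXiv:2607.13170.

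\bibitem[Butucea et~al.(2023)]{brs}
Butucea, C., Rohde, A., and Steinberger, L. (2023). ``Interactive versus noninteractive locally differentially private estimation: Two elbows for the quadratic functional.'' \emph{The Annals of Statistics}, \textbf{51}, 464--486.

\bibitem[Cook and Li(2002)]{cook}
Cook, R.D. and Li, B. (2002). ``Dimension reduction for conditional mean in regression.'' \emph{The Annals of Statistics}, \textbf{30}, 455--474.

\bibitem[Dalalyan et~al.(2008)]{djs}
Dalalyan, A., Juditsky, A., and Spokoiny, V. (2008). ``A new algorithm for estimating the effective dimension-reduction subspace.'' \emph{Journal of Machine Learning Research}, \textbf{9}, 1647--1678.

\bibitem[Dobriban et~al.(2026)]{dmrw}
Dobriban, E., Mukherjee, R., Robins, J.M., and Wang, Z. (2026). ``Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach.'' arXiv:2609.08783.

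\bibitem[Duchi et~al.(2018)]{djw}
Duchi, J.C., Jordan, M.I., and Wainwright, M.J. (2018). ``Minimax optimal procedures for locally private estimation.'' \emph{Journal of the American Statistical Association}, \textbf{113}, 182--201.

\bibitem[Dwork et~al.(2006)]{dwork}
Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2006). ``Calibrating noise to sensitivity in private data analysis.'' In \emph{Theory of Cryptography}, 265--284.

\bibitem[Hackbusch(1985)]{hack}
Hackbusch, W. (1985). \emph{Multi-Grid Methods and Applications}. Springer.

\bibitem[He et~al.(2023)]{he}
He, S., Zhang, J., and Chen, X. (2023). ``Differentially private sliced inverse regression in the federated paradigm.'' arXiv:2306.06324.

\bibitem[Hristache et~al.(2001)]{hjps}
Hristache, M., Juditsky, A., Polzehl, J., and Spokoiny, V. (2001). ``Structure adaptive approach for dimension reduction.'' \emph{The Annals of Statistics}, \textbf{29}, 1537--1566.

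\bibitem[Kormos and van der Vaart(2026)]{kormos}
Kormos, M. and van der Vaart, A. (2026). ``Private rate-double-robust inference.'' arXiv:2606.20427.

\bibitem[Li(1991)]{li}
Li, K.C. (1991). ``Sliced inverse regression for dimension reduction.'' \emph{Journal of the American Statistical Association}, \textbf{86}, 316--327.

\bibitem[Massart(2007)]{massart}
Massart, P. (2007). \emph{Concentration Inequalities and Model Selection}. Springer.

\bibitem[McSherry and Talwar(2007)]{mt}
McSherry, F. and Talwar, K. (2007). ``Mechanism design via differential privacy.'' In \emph{Foundations of Computer Science}, 94--103.

\bibitem[Robins et~al.(2009)]{robins}
Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). ``Semiparametric minimax rates.'' \emph{Electronic Journal of Statistics}, \textbf{3}, 1305--1321.

\bibitem[Rudelson and Vershynin(2015)]{rv}
Rudelson, M. and Vershynin, R. (2015). ``Small ball probabilities for linear images of high-dimensional distributions.'' \emph{International Mathematics Research Notices}, \textbf{2015}, 9594--9617.

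\bibitem[Xia et~al.(2002)]{mave}
Xia, Y., Tong, H., Li, W.K., and Zhu, L.X. (2002). ``An adaptive estimation of dimension reduction space.'' \emph{Journal of the Royal Statistical Society, Series B}, \textbf{64}, 363--410.

\bibitem[Xia et~al.(2024)]{xzc}
Xia, X., Zhang, L., and Cai, Z. (2024). ``Differentially private sliced inverse regression: Minimax optimality and algorithm.'' arXiv:2401.08150.

\end{thebibliography}
\end{document}
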